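\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\reach}{\mathrel{\Rightarrow\!\!\Diamond}}
\newcommand{\true}{\mbox{\textsc{t}}}
\newcommand{\false}{\mbox{\textsc{f}}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\Err}{\mathit{Err}}
\newcommand{\Val}{\mathit{Val}}
\newcommand{\Link}{\mathit{Link}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\val}{\mathit{val}}
\newcommand{\msg}{\mathit{msg}}
\newcommand{\nop}{\mathsf{nop}}
\newcommand{\fin}{\mathsf{end}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}[1]{\textsf{[#1]}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{The Power of Process-Local Proofs in Reachability Logic:\\
from Regular to Exponential-Time Contracts}
\author{Claude}
\date{Autonomous unpublished manuscript}

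\begin{document}
\maketitle

\begin{abstract}
Reachability Logic allows a formula to be used in its own proof, on either side of a transitivity rule. We determine how much this adds to inductive invariants when proving the safety of parallel processes that synchronise on a finite alphabet. The proof system is the most compositional one of Rusu and Nowak, equipped with logical variables. Assertions must be \emph{local}: finite Boolean combinations of arbitrary predicates about single processes. We show that a local proof exists if and only if all processes separately satisfy one pushdown protocol. We then measure proofs by \emph{contracts}, which are over-approximations of the processes' error languages with empty intersection. Local invariants, and local proofs with asymmetrical transitivity, exist exactly when there are regular contracts. Once each process has a private prophecy variable and stuttering counter, local proofs in the full system exist exactly when there are contracts decidable in time $2^{O(n)}$. Without these auxiliary variables, two replicas of a finitely generated group have a local proof of agreement exactly when the group is virtually free.
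\end{abstract}

\section{Introduction}

Reachability Logic (RL)~\cite{allpath} is a program logic that works directly on an operational semantics. Its formula $l\reach r$ says that every terminating execution from $l$ passes through $r$. It has no rule for loops. Instead, a formula may be used in its own proof once an execution step has been taken.

Rusu and Nowak~\cite{RN} compare three proof systems for RL on transition systems and find each more compositional than the one before. The second has an asymmetrical transitivity rule, whose left premise must be known to be valid beforehand. In the third the rule is symmetrical, and both premises may use circular hypotheses. All three systems are complete, however, and for the same reason: each can express an inductive invariant. This leaves open whether the more compositional system can do anything that an invariant cannot.

The question has content once assertions are restricted, and parallel composition supplies a natural restriction. Each process should be reasoned about in a logic of its own, as strong as one likes, and the results should be combined propositionally. We call such proofs \emph{local}. Compositional reasoning about concurrency is set aside in~\cite{allpath} and is a long-term goal of~\cite{RN}. We show that the third system, with logical variables, already contains a strong assume-guarantee principle, and we identify it.

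\paragraph{Contributions.}
We study the third system of~\cite{RN}, extended with the customary rules for logical variables. Our theorems concern local proofs that finitely many processes, synchronising on a finite alphabet, cannot all be in error states at once. The processes may have arbitrary state spaces. \emph{Contracts} are languages, one per process, that contain the processes' error traces and have empty intersection.
\begin{itemize}
\item A local proof exists if and only if there is a finite pushdown protocol, called a \emph{referee}, that each process satisfies on its own (Theorem~\ref{th:ref}).
\item A local proof with asymmetrical transitivity exists if and only if a local invariant does, and if and only if there are regular contracts (Theorem~\ref{th:reg}). Auxiliary variables private to the processes do not change this.
\item With symmetrical transitivity, and with a private prophecy variable and stuttering counter in each process, a local proof exists if and only if there are contracts in $\E=\mathsf{DTIME}(2^{O(n)})$ (Theorem~\ref{th:exp}). This is our main result. It makes such proofs relatively complete for all networks of pushdown processes, whereas local invariants already fail for two counters. It also shows that no private auxiliary variables make them complete in general.
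\item For two replicas of a finitely generated group $G$, agreement has a local invariant iff $G$ is finite, a local proof iff $G$ is virtually free, and a local proof with the auxiliary variables iff the word problem of $G$ is in $\E$ (Theorem~\ref{th:grp}).
\end{itemize}

\paragraph{Related Work.}
Regarding RL and invariants, Hoare proofs translate into RL proofs~\cite{RS}. In the other direction, loop summaries~\cite{ernst} and forward-backward proofs with prophecy~\cite{FMPS} can be compiled into invariants. Our results exclude any such compilation for RL that preserves locality. That recursive reasoning can simplify the proof of an iterative program is an old observation~\cite{MW}, also exploited by ghost monitors~\cite{CMP}; Example~\ref{ex:pres} is in that tradition. Nonstandard logics of programs compare invariants with temporal proof methods over first-order theories; see~\cite{sain}. We know of no earlier characterisation of RL provability by automata or by a complexity class.

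Regarding compositional verification, the classical completeness proofs use a history variable shared among the processes~\cite{dR}, which local proofs do not have. The connection between finitely represented invariants of a product and regular separators is known~\cite{wsts}. The new part of Theorem~\ref{th:reg} is the one about proofs.

Regarding automata, we rely on Walukiewicz's solution of pushdown games~\cite{wal}. The protocol in Lemma~\ref{lem:lower} adapts Chandra, Kozen and Stockmeyer's simulation of exponential time by alternating pushdown automata~\cite{CKS}. Referees resemble history-deterministic pushdown automata~\cite{GJLZ}, except that several parties resolve the choices. Theorem~\ref{th:grp} is a counterpart for proofs of the Muller--Schupp theorem~\cite{MS}. It needs its own argument, since a referee is an alternating device.

\paragraph{Organisation.}
Section~\ref{sec:prelim} defines the proof system and local proofs. Section~\ref{sec:ref} introduces referees. Sections~\ref{sec:reg}, \ref{sec:exp} and~\ref{sec:grp} use them to obtain the results on regular contracts, exponential-time contracts and groups. Section~\ref{sec:concl} concludes.

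\section{Preliminaries}\label{sec:prelim}

\subsection{Reachability Formulas and their Proofs}

Let $(S,\to)$ be a transition system and $\bullet$ its set of \emph{final} states, those without successors. Each logical variable has a nonempty domain, which the author of a proof may choose. $\Val$ is the set of valuations. A \emph{predicate} is a set $p\subseteq S\times\Val$ that depends on finitely many variables, and $p(\rho)=\{s\mid (s,\rho)\in p\}$. Sets of states are predicates that depend on no variable. The predicate $\partial p$ is defined by letting $(\partial p)(\rho)$ be the set of successors of $p(\rho)$. A substitution $\sigma$ induces a map $\rho\mapsto\rho^\sigma$ on valuations, and $(p\sigma)(\rho)=p(\rho^\sigma)$.

A \emph{formula} $l\reach r$ is a pair of predicates. It is \emph{valid} if, for each $\rho$, every path from $l(\rho)$ to a final state visits $r(\rho)$.

\begin{figure}[t]
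\small
\begin{gather*}
\R{Hyp}\ \frac{}{\calH\Vvdash(\true,\varphi)}\ \text{if }\varphi\in\calH
\qquad
\R{Trv}\ \frac{}{\calH\Vvdash(b,r\reach r)}
\qquad
\R{Str}\ \frac{\calH\Vvdash(b,l'\reach r)}{\calH\Vvdash(b,l\reach r)}\ \text{if }l\subseteq l'
\\[1.5ex]
\R{Spl}\ \frac{\calH\Vvdash(b,l_1\reach r)\quad\calH\Vvdash(b,l_2\reach r)}{\calH\Vvdash(b,(l_1\cup l_2)\reach r)}
\qquad
\R{Tra}\ \frac{\calH\Vvdash(b,l\reach p)\quad\calH\Vvdash(b,p\reach r)}{\calH\Vvdash(b,l\reach r)}
\\[1.5ex]
\R{Stp}\ \frac{\calH\Vvdash(\true,\partial l\reach r)}{\calH\Vvdash(b,l\reach r)}\ \text{if }l\cap\bullet=\emptyset
\qquad
\R{Cut}\ \frac{\calH\Vvdash(\false,\varphi')\quad\calH\cup\{\varphi'\}\Vvdash(b,\varphi)}{\calH\Vvdash(b,\varphi)}
\\[1.5ex]
\R{Cof}\ \frac{\calH\cup\{\varphi\}\Vvdash(\false,\varphi)}{\calH\Vvdash(b,\varphi)}
\qquad
\R{Clr}\ \frac{\calH\Vvdash(b,\varphi)}{\calH\cup\{\varphi'\}\Vvdash(b,\varphi)}
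\\[1.5ex]
\R{Abs}\ \frac{\calH\Vvdash(b,l\reach r)}{\calH\Vvdash(b,(\exists x.\,l)\reach r)}
\qquad
\R{Ins}\ \frac{\calH\Vvdash(b,l\reach r)}{\calH\Vvdash(b,(l\sigma\cap\psi)\reach(r\sigma\cap\psi))}
\end{gather*}
\caption{\label{fig:rules}The proof system. In \R{Abs}, $r$ does not depend on $x$. In \R{Ins}, $\psi$ does not depend on the state.}
\end{figure}

The first nine rules of Figure~\ref{fig:rules} form the third system of~\cite{RN}; we omit the tags of hypotheses, which are always $\false$. The tag $b\in\{\false,\true\}$ prevents a hypothesis from being used before a step is taken. The last two rules abstract and instantiate logical variables. A \emph{proof} of $\varphi$ is a finite derivation of $\emptyset\Vvdash(\false,\varphi)$. The formula at node $\nu$ is written $l_\nu\reach r_\nu$.

From a \R{Hyp} leaf with formula $\varphi$, walk towards the root until $\varphi$ is no longer a hypothesis. The last inference crossed is a \R{Cof} or a \R{Cut} that introduces $\varphi$. Its first premise is labelled $(\false,\varphi)$ and is called the \emph{companion} of the leaf.

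\begin{definition}[Asymmetrical proof]
A proof is \emph{asymmetrical} if none of these walks passes from the left premise of a \R{Tra} inference to its conclusion.
\end{definition}

Left premises of \R{Tra} are then lemmas proved in advance. This models, for finite proofs, the restriction made in the second system of~\cite{RN}.

\begin{example}\label{ex:pres}
On $\{0,1\}\times\mathbb N^2$ take the transitions
\[(0,x,n)\to(0,2x,n+1),\qquad(0,x,n)\to(1,x,n),\qquad(1,2x,n+1)\to(1,x,n).\]
The formula $(0,1,0)\reach(1,1,0)$ is an instance of $(0,u,v)\reach(1,u,v)$. To prove the latter, apply \R{Cof}, \R{Stp} and \R{Spl}. The only goal not closed by \R{Trv} is $(0,2u,v+1)\reach(1,u,v)$. Split it by \R{Tra} at $(1,2u,v+1)$. The left premise is an instance of the hypothesis, and the right one takes one step. This proof is not asymmetrical, and it uses only linear equations. By contrast, an inductive invariant that contains $(0,1,0)$ and no final state except $(1,1,0)$ contains $(1,x,n)$ exactly when $x=2^n$. No such invariant is definable in Presburger arithmetic.
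\end{example}

We shall run proofs as recursive programs. The \emph{continuations} of a node are lists of nodes. For \R{Trv} the continuation is the empty list, and for \R{Tra} it is the left premise followed by the right one. For \R{Hyp} it is the companion, and for \R{Cut} the right premise. For the other rules, each premise by itself is a continuation.

\begin{lemma}\label{lem:cont}
\begin{enumerate}
\item The nodes of a proof can be ranked by natural numbers so that, unless $\nu$ is a \R{Stp} node, all nodes in its continuations have smaller rank than $\nu$.
\item Let $s\in l_\nu(\rho)$ and $r_\nu(\rho)\subseteq L_0\subseteq S$. Let $s'$ be any successor of $s$ if $\nu$ is a \R{Stp} node, and $s'=s$ otherwise. There are a continuation $\nu_n,\dots,\nu_1$ of $\nu$ and valuations $\rho_n,\dots,\rho_1$ such that, with $L_j=l_{\nu_j}(\rho_j)$ for $j\geq1$, we have $s'\in L_n$ and $r_{\nu_j}(\rho_j)\subseteq L_{j-1}$ for $1\le j\le n$.
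\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $h$ be the height of the proof. Rank a node by the height of its subtree, plus $h+1$ if its tag is $\true$. Only \R{Stp} leads from tag $\false$ to tag $\true$, and the jump to a companion leads from $\true$ to $\false$.

(2) For \R{Abs}, change $\rho$ at $x$ to a witness, which does not change $r(\rho)$. For \R{Ins}, take $\rho^\sigma$, noting that $\psi$ holds at $\rho$ because $s\in l_\nu(\rho)$. For the other rules keep $\rho$, and for \R{Spl} choose a premise whose left-hand side contains $(s,\rho)$.
\end{proof}

\subsection{Parallel Composition and Local Proofs}

Fix a finite alphabet $\Sigma$. A \emph{process} $P_i$ has a set $S_i$ of states, subsets $I_i$ of initial and $\Err_i$ of error states, and transitions labelled by letters or by the internal action $\tau$. Its language $L(P_i)\subseteq\Sigma^*$ consists of the labels of paths from $I_i$ to $\Err_i$, with $\tau$ erased.

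Given $P_1,\dots,P_k$, the \emph{events} are the letters, the symbols $\tau_1,\dots,\tau_k$, and two further symbols $\nop$ and $\fin$. For $s,s'\in S_i$ we write $s\leadsto_e s'$ in the following cases:
\begin{itemize}
\item $e\in\Sigma$ and $s\xrightarrow{e}s'$, or $e=\tau_i$ and $s\xrightarrow{\tau}s'$;
\item $e$ is $\nop$ or some $\tau_j$ with $j\ne i$, and $s'=s$;
\item $e=\fin$ and $s'=s\in\Err_i$.
\end{itemize}
Put $S=\prod_iS_i$, $I=\prod_iI_i$ and $\Err=\prod_i\Err_i$. The transition system $P_1\|\cdots\|P_k$ has a transition $s\to s'$ when $s\notin\Err$ and there is $e\in\Sigma\cup\{\tau_1,\dots,\tau_k\}$ with $s_i\leadsto_e s'_i$ for all $i$. Let $\ok=\bullet\setminus\Err$. The \emph{safety formula} is $I\reach\ok$. It is valid iff $\Err$ is unreachable from $I$, that is, iff $\bigcap_iL(P_i)=\emptyset$. We then call the composition \emph{safe}.

A \emph{box} in a product $X_1\times\dots\times X_k$ is a set $A=A_1\times\dots\times A_k$, given with its sides $A_i\subseteq X_i$. A set is \emph{local} if it is a finite union of boxes. Local sets are closed under Boolean operations, and under images and preimages by products of relations, in particular under projections. We assign each logical variable to one process, so that $S\times\Val=\prod_i(S_i\times\Val_i)$. The predicates $I$, $\Err$, $\bullet$ and $\ok$ are local, and $\partial$ preserves locality.

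\begin{definition}[Local proof]
A \emph{local proof} for $P_1\|\cdots\|P_k$ is a proof of its safety formula in which both sides of every formula are local. A \emph{local invariant} is a local set $J\subseteq S$ with $I\subseteq J$, $\partial J\subseteq J$ and $J\cap\Err=\emptyset$.
\end{definition}

The sides of boxes are unrestricted. Every inclusion between local predicates reduces to finitely many emptiness questions about single processes. If no symbol of a many-sorted signature relates sorts of different processes, then all first-order assertions are local, by the closure properties above; this is the familiar argument of Feferman and Vaught~\cite{FV}.

\begin{definition}[Contracts]
\emph{Contracts} for $P_1,\dots,P_k$ are languages $K_i\supseteq L(P_i)$ with $K_1\cap\dots\cap K_k=\emptyset$.
\end{definition}

\section{A Pushdown Assume-Guarantee Rule}\label{sec:ref}

A referee watches the events of an execution and receives a bounded message from each process at each move. It never sees a state. The event $\fin$ stands for the allegation that all processes are in error states, and the referee must then name one that is not.

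\begin{definition}[Referee]
A \emph{referee} has a finite set $Q$ of control states, a finite stack alphabet $\Gamma$ ranked by natural numbers, and an initial configuration $c_0\in Q\times\Gamma^+$. Each \emph{mode} $(q,X)\in Q\times\Gamma$ is either \emph{silent}, with $\nop$ as its only event, or \emph{observing}, with all the other events. For each mode and each of its events $e$ there are finite sets of messages $M_1,\dots,M_k$. To each tuple in $\prod_iM_i$ corresponds a \emph{move} $(q',\alpha)\in Q\times\Gamma^*$, which takes $(q,X\gamma)$ to $(q',\alpha\gamma)$. We require that:
\begin{itemize}
\item if $e=\nop$, all symbols of $\alpha$ have smaller rank than $X$;
\item if $e=\fin$, some $M_i$ is empty. We say that the referee \emph{blames} $i$.
\end{itemize}
\end{definition}

Silent moves decrease the multiset of ranks on the stack, so every sequence of them is finite. We write $\epsilon$ for the empty word.

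\begin{definition}[Satisfaction]\label{def:sat}
$P_i$ \emph{satisfies} a referee if there are sets $W_i(q,\gamma)\subseteq S_i$, with $I_i\subseteq W_i(c_0)$ and $W_i(q,\epsilon)=\emptyset$, that have the following property. Whenever $s\in W_i(q,X\gamma)$, $e$ is an event of $(q,X)$ and $s\leadsto_e s'$, there is $m_i\in M_i$ such that $s'\in W_i(q',\alpha\gamma)$ for every move $(q',\alpha)$ on $e$ whose $i$-th message is $m_i$.
\end{definition}

This condition involves no other process. It can be read as a game in which an adversary chooses the initial state and steps of $P_i$, the events, and the other messages. Process $i$ must always have a message to send and must keep the stack nonempty. Any winning strategy, even one that uses the history, gives suitable sets: let $W_i(c)$ contain the states that occur together with $c$ in a play following the strategy.

In the next lemma it is important that the stacks $\gamma_i$ may differ.

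\begin{lemma}\label{lem:joint}
Suppose every $P_i$ satisfies the referee, $e$ is an event of $(q,X)$, and for all $i$ we have $s_i\in W_i(q,X\gamma_i)$ and $s_i\leadsto_e s'_i$. Then $e\ne\fin$, and some move $(q',\alpha)$ on $e$ has $s'_i\in W_i(q',\alpha\gamma_i)$ for all $i$.
\end{lemma}
\begin{proof}
Definition~\ref{def:sat} provides a message $m_i$ for each $i$, so no $M_i$ is empty. Take the move for $(m_1,\dots,m_k)$.
\end{proof}

\begin{theorem}[Local proofs and referees]\label{th:ref}
$P_1\|\cdots\|P_k$ has a local proof if and only if some referee is satisfied by every $P_i$.
\end{theorem}

We prove the two directions in turn.

\paragraph{From referees to proofs.}
Give process $i$ one logical variable $x_i$ ranging over $\Gamma^*$, its private copy of the lower part of the stack. Let $[q,\alpha]$ be the box that says ``$s_i\in W_i(q,\alpha x_i)$ for all $i$''. Put
\[
r=\ok\cup\bigcup_{q'\in Q}[q',\epsilon],\qquad
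\varphi_{q,\alpha}=([q,\alpha]\reach r),\qquad
\calH=\{\varphi_{q,X}\mid q\in Q,\ X\in\Gamma\}.
\]
No assertion says that the copies are equal, and none will need to. Goals whose left-hand side is contained in $r$ are closed by \R{Str} and \R{Trv}. We first show:
\begin{quote}
$(*)$\quad If $\calH\Vvdash(b,\varphi_{q,Y})$ for all $q$ and all symbols $Y$ of $\alpha$, then $\calH\Vvdash(b,\varphi_{q,\alpha})$ for all $q$.
\end{quote}
This is clear for $\alpha=\epsilon$. For $\alpha=Y\beta$, apply \R{Tra} with the intermediate predicate $\ok\cup\bigcup_{q'}[q',\beta]$. The left premise follows from $\varphi_{q,Y}$ by \R{Ins}, substituting $\beta x_i$ for each $x_i$. The right premise follows by \R{Spl} and induction on the length of $\alpha$.

Next we derive $\calH\Vvdash(\false,\varphi_{q,X})$ by induction on the rank of $X$. Let $p$ be the union of the boxes $[q',\alpha]$ over all moves $(q',\alpha)$ of the mode $(q,X)$.
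\begin{itemize}
\item If the mode is silent, Lemma~\ref{lem:joint} gives $[q,X]\subseteq p$. Apply \R{Str}, \R{Spl}, $(*)$ and the induction hypothesis.
\item If it is observing, let $l=[q,X]\setminus\bullet$. Lemma~\ref{lem:joint} shows that $[q,X]$ is disjoint from $\Err$, so that $[q,X]\subseteq\ok\cup l$. It also gives $\partial l\subseteq p$. By \R{Str}, \R{Spl} and \R{Stp} we are left with goals $(\true,\varphi_{q',\alpha})$. These follow from $(*)$ and \R{Hyp}.
\end{itemize}

By $(*)$ we obtain $\calH\Vvdash(\false,\varphi_{c_0})$. Substituting $\epsilon$ for all $x_i$ turns $r$ into $\ok$, and \R{Str} gives $\calH\Vvdash(\false,I\reach\ok)$.

It remains to discharge $\calH$. For $\varphi\in\calH$, rule \R{Cof} gives $\calH\setminus\{\varphi\}\Vvdash(\false,\varphi)$. By \R{Cut}, everything derivable from $\calH$ is then derivable from $\calH\setminus\{\varphi\}$, including the remaining hypotheses with tag $\false$. Repeating this empties $\calH$. All predicates used are local.

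\paragraph{From proofs to referees.}
Fix a local proof. The referee will keep a stack of pending nodes. The processes will hold the valuations, and the referee will only record boxes in which these lie.

Add a node $\omega$ with $l_\omega=\ok$, $r_\omega=\emptyset$, rank $0$, and no continuation. For nodes $\nu,\mu$ let
\[\Link(\nu,\mu)=\{(\rho,\rho')\mid r_\nu(\rho)\subseteq l_\mu(\rho')\}\subseteq\prod_i(\Val_i\times\Val_i).\]
This set is local, since its complement is a projection of the local set $\{(s,\rho,\rho')\mid s\in r_\nu(\rho)\setminus l_\mu(\rho')\}$. Fix a finite decomposition into boxes of every $l_\nu$ and every $\Link(\nu,\mu)$. Use the single box $\prod_i(I_i\times\Val_i)$ for $l_{\mathit{root}}$, and the single full box for $\Link(\mathit{root},\omega)$ and $\Link(\omega,\omega)$.

The control states are the boxes of the $l_\nu$. The stack symbols are the triples $(\nu,\mu,B)$ with $B$ a box of $\Link(\nu,\mu)$; such a symbol has the rank of $\nu$. A \emph{chain over} $\nu_n,\dots,\nu_0$, where $n\ge0$, is a pair
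\[\bigl(A,\ (\nu_n,\nu_{n-1},B^n)\cdots(\nu_1,\nu_0,B^1)\bigr)\quad\text{with $A$ a box of $l_{\nu_n}$.}\]
A pair $(s,\rho_0)\in S_i\times\Val_i$ \emph{fits} this chain if there are $\rho_1,\dots,\rho_n\in\Val_i$ with $(s,\rho_n)\in A_i$ and $(\rho_j,\rho_{j-1})\in B^j_i$ for all $j$. The initial configuration is the chain over $\mathit{root},\omega,\omega$.

Modes that are not chains play no role; make them observing, with no messages. Consider a mode $(A,X)$ that is a chain, where $X=(\nu,\mu,B)$. It is observing if $\nu$ is $\omega$ or a \R{Stp} node, and silent otherwise. Its \emph{outcomes} are the finitely many chains over a continuation of $\nu$ followed by $\mu$. For an event $e$ of the mode let
\[U_i=\{(s',\rho_0)\in S_i\times\Val_i\mid s\leadsto_e s'\text{ for some $s$ such that $(s,\rho_0)$ fits }(A,X)\}.\]
For $u\in U_i$ let $\msg(u)$ be the set of outcomes that $u$ fits, and put $M_i=\{\msg(u)\mid u\in U_i\}$.

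We claim that if $u_i\in U_i$ for all $i$, then $e\neq\fin$ and $\bigcap_i\msg(u_i)\ne\emptyset$. Assemble the $u_i$ into a global pair $(s',\rho_0)$, and their witnesses into $s$ and $\rho$. Since $A$ and $B$ are boxes, $s\in l_\nu(\rho)$ and $r_\nu(\rho)\subseteq l_\mu(\rho_0)$. The case $\nu=\omega$ is impossible, because a state in $\ok$ has no successor and is not in $\Err$. If $\nu$ is a \R{Stp} node, then $s$ is not final, so $s\notin\Err$, $e\ne\fin$ and $s\to s'$. Otherwise $e=\nop$ and $s'=s$. Now apply Lemma~\ref{lem:cont}(2) with $L_0=l_\mu(\rho_0)$, and choose boxes containing $(s',\rho_n)$ and the pairs $(\rho_j,\rho_{j-1})$. They form an outcome that every $u_i$ fits. This proves the claim.

Consequently some $M_i$ is empty when $e=\fin$, and every tuple of messages has a common outcome. Choose one as the move. The rank condition holds by Lemma~\ref{lem:cont}(1), so we have a referee.

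If $c$ is a chain over a list ending in $\omega,\omega$, let $W_i(c)$ be the set of $s$ such that $(s,\rho)$ fits $c$ for some $\rho$. Otherwise let $W_i(c)=\emptyset$. Then $I_i\subseteq W_i(c_0)$. Suppose $s\in W_i(A,X\gamma)$ with $X=(\nu,\mu,B)$, and $s\leadsto_e s'$. Among the witnessing valuations let $\rho_0$ be the one attached to this occurrence of $\mu$. Then $u=(s',\rho_0)\in U_i$, and process $i$ sends $\msg(u)$. Whatever the others send, $u$ fits the resulting move $(A',\alpha)$. Keeping the valuations attached to $\gamma$ shows that $s'\in W_i(A',\alpha\gamma)$. Here the list still ends in $\omega,\omega$, since there are no moves when $\nu=\omega$. This completes the proof of Theorem~\ref{th:ref}.\qed

\begin{example}\label{ex:dpda}
Suppose $L(P_1)\subseteq K$ and $K\cap L(P_2)=\emptyset$, where $K$ is accepted by final state by a complete deterministic pushdown automaton that makes one move per letter and never empties its stack. This automaton is a referee with trivial messages. It ignores $\tau_1$ and $\tau_2$, and at $\fin$ it blames $2$ in accepting states and $1$ in the others. Both processes satisfy it: let $W_i(c)$ be the set of states that $P_i$ can reach by a word leading to $c$. Hence $P_1\|P_2$ has a local proof.
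\end{example}

\section{Asymmetrical Proofs and Regular Contracts}\label{sec:reg}

The proofs built in the previous section use both symmetrical transitivity and logical variables. Without either of them, local proofs are no stronger than local invariants.

\begin{theorem}[Regular contracts]\label{th:reg}
The following are equivalent for $P_1\|\cdots\|P_k$:
\begin{enumerate}
\item it has a local invariant;
\item it has an asymmetrical local proof;
\item it has a local proof without logical variables;
\item there are regular contracts for $P_1,\dots,P_k$.
\end{enumerate}
\end{theorem}
\begin{proof}
$(1)\Rightarrow(2),(3)$. For a local invariant $J$ let $J'=J\setminus\bullet$. Both $I$ and $\partial J'$ are contained in $J'\cup\ok$. As in~\cite[Lemma~10]{RN}, \R{Str}, \R{Spl} and \R{Trv} reduce the safety formula to $J'\reach\ok$. This is proved by \R{Cof}, \R{Stp}, \R{Str}, \R{Spl}, \R{Hyp} and \R{Trv}.

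$(2),(3)\Rightarrow(1)$. Take the referee constructed from the proof. Let $J$ be the union of the boxes $\prod_iW_i(c)$ over the observing configurations $c$ reachable from $c_0$. Lemma~\ref{lem:joint} and the finiteness of silent sequences give $I\subseteq J$, $\partial J\subseteq J$ and $J\cap\Err=\emptyset$. We must show that only finitely many boxes occur.

In case (2), let the depth of a node be the number of left premises of \R{Tra} on the branch from the root to it. A \R{Hyp} leaf has the same depth as its companion. By induction on moves, the $j$-th symbol above the bottom symbol of a reachable stack has a first node of depth $j-1$. So finitely many configurations are reachable. In case (3), choose all boxes to be independent of valuations. Then $W_i(A,\gamma)$ is either empty or determined by $A$.

$(1)\Rightarrow(4)$. Partition $S_i$ into finitely many classes according to membership in $I_i$, in $\Err_i$, and in the $i$-th sides of the boxes of $J$. Let $K_i\supseteq L(P_i)$ be the language of the quotient automaton, which has a transition between two classes if $P_i$ has one between some of their members. A word in $\bigcap_iK_i$ gives a sequence of products of classes, starting inside $I$ and ending inside $\Err$. If one of these products lies in $J$, then members witnessing its next step form a transition of the composition from a state of $J$. So the next product meets $J$, and hence lies in it. This contradicts $J\cap\Err=\emptyset$.

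$(4)\Rightarrow(1)$. Let $\delta_i(w)$ be the state reached on $w$ by a deterministic finite automaton for $K_i$. Let $R_i(w)$ be the set of states that $P_i$ can reach by a word $v$ with $\delta_i(v)=\delta_i(w)$. Then $J=\bigcup_w\prod_iR_i(w)$ is local, contains $I$, and is closed under $\partial$. If $\prod_iR_i(w)$ met $\Err$, then $w$ would belong to every $K_i$.
\end{proof}

Condition (4) depends only on languages. Thus auxiliary variables that preserve the language of each process do not help any of the methods (1)--(3).

\begin{example}
Let $P_1,P_2$ be deterministic visibly pushdown automata with disjoint languages. By Example~\ref{ex:dpda}, $P_1\|P_2$ has a local proof. Regular separability of such languages is undecidable~\cite{kop}. By Theorem~\ref{th:reg}, it is therefore undecidable whether there is also an asymmetrical local proof.
\end{example}

\section{Symmetrical Proofs and Exponential-Time Contracts}\label{sec:exp}

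We now give each process a prophecy variable and a stuttering counter, in the style of Abadi and Lamport~\cite{AL}. The process guesses the word it is going to read, idles for a while, and then behaves as before.

\begin{definition}[Auxiliary variables]
For $c\in\mathbb N$, the process $P_i^{[c]}$ has states $S_i\times\Sigma^*\times\mathbb N$. Its initial states are the $(s,v,2^{c(|v|+1)})$ with $s\in I_i$, and its error states are the $(s,\epsilon,0)$ with $s\in\Err_i$. Its transitions are
\begin{align*}
(s,v,n+1)&\xrightarrow{\tau}(s,v,n),\\
(s,v,0)&\xrightarrow{\tau}(s',v,0)\quad\text{if }s\xrightarrow{\tau}s',\\
(s,av,0)&\xrightarrow{a}(s',v,0)\quad\text{if }s\xrightarrow{a}s'.
\end{align*}
\end{definition}

Clearly $L(P_i^{[c]})=L(P_i)$. The new variables are private, so assertions about them must still be local.

\begin{theorem}[Exponential-time contracts]\label{th:exp}
The following are equivalent for processes $P_1,\dots,P_k$:
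\begin{enumerate}
\item they have contracts in $\E=\mathsf{DTIME}(2^{O(n)})$;
\item for some $c$, the composition $P_1^{[c]}\|\cdots\|P_k^{[c]}$ has a local proof;
\item some composition $P'_1\|\cdots\|P'_k$ with $L(P'_i)=L(P_i)$ for all $i$ has a local proof.
\end{enumerate}
\end{theorem}

The implication $(2)\Rightarrow(3)$ is immediate. By Theorem~\ref{th:ref}, the implications $(3)\Rightarrow(1)$ and $(1)\Rightarrow(2)$ follow from Lemmas~\ref{lem:upper} and~\ref{lem:lower} below. The former also shows that local proofs are sound.

\paragraph{Extracting contracts.}
We use the following consequence of~\cite{wal}. Fix a stack alphabet, a bound on the length of pushed words, and a number of priorities. Then the winner of a pushdown parity game with $m$ control states, from a fixed initial stack, can be computed in time $2^{O(m)}$.

\begin{lemma}\label{lem:upper}
If all $P_i$ satisfy one referee, then they have contracts in $\E$.
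\end{lemma}
\begin{proof}
For $w=a_1\cdots a_n$ we define a game between players $1,\dots,k$ that depends only on $w$ and the referee. A position consists of a configuration and a \emph{slot} $(t,j)$, with $0\le t\le n$ and $1\le j\le k$. Play starts at $c_0$ in slot $(0,1)$.

In a silent mode the event is $\nop$ and the slot is unchanged. In an observing mode, player $j$ either causes the event $\tau_j$, keeping the slot, or passes. If $j<k$, passing leads to slot $(t,j+1)$ without any event. If $j=k$ and $t<n$, it causes the event $a_{t+1}$ and leads to slot $(t+1,1)$. If $j=k$ and $t=n$, it causes $\fin$. At each event the players choose their messages and the referee moves.

The play stops when a message set or the stack is empty. Player $i$ loses if it stops with $M_i$ empty or with the stack empty, or if it stays forever in a slot $(t,i)$. Every play has a loser.

Let $K_i$ be the set of $w$ for which player $i$ has a strategy to avoid losing against the coalition of the others, who may see the message $m_i$ before choosing theirs. If $w$ belonged to all $K_i$, running the $k$ strategies together would produce a play without a loser. Hence $\bigcap_iK_i=\emptyset$.

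Let $w\in L(P_i)$, and fix a path of $P_i$ from $I_i$ to $\Err_i$ labelled $w$. In slot $(t,i)$, player $i$ causes one $\tau_i$ for each internal step that the path takes after exactly $t$ letters, and then passes. Every event $e$, including $\fin$, is thus matched by a step $\leadsto_e$ along the path. Definition~\ref{def:sat} provides a message that keeps the current state in $W_i$ of the current configuration. So neither $M_i$ nor the stack is ever empty. Since silent sequences are finite, the play does not remain forever in a slot of $i$. Hence $w\in K_i$.

Finally, the game of $i$ against the coalition is a pushdown game over $\Gamma$ with $O(n)$ control states. Turn stopped plays into winning or losing sinks. As slots only advance, the objective of $i$ is a B\"uchi condition: to be infinitely often in another player's slot or in the winning sink. So $K_i\in\E$.
\end{proof}

\paragraph{Enforcing contracts.}
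A referee cannot decide a language in $\E$ by itself, but it can settle a dispute about one. Following~\cite{CKS}, one party writes a computation on the stack, and the input word is used once, as a ruler, to check a contested cell.

\begin{lemma}\label{lem:lower}
If $P_1,\dots,P_k$ have contracts in $\E$, then for some $c$ all $P_i^{[c]}$ satisfy one referee.
\end{lemma}
\begin{proof}
Let $K_1,\dots,K_k$ be the contracts, and let $b(w)$ be the least $i$ with $w\notin K_i$. Each language $\{w\mid b(w)=j\}$ is in $\E$. Since $\E$ equals alternating linear space~\cite{CKS}, it is accepted by an alternating machine $T_j$ which, after the usual normalisations, has the following form.

A configuration on an input of length $n$ is a word of $n+2$ cells. The first and last cells are permanently marked as the left and right ends, and one cell also holds the head and the state. The initial configuration $C_0(w)$ is $w$ between two fixed end cells. Every configuration has two successors, and accepting states are never left. Given a pair $d$ of bits, the machine follows the first bit in existential states and the second in universal ones. The next content of a cell is then a function $f_d$ of that cell and its two neighbours, where the outer neighbour of an end cell is ignored. If $b(w)=j$, the player choosing the first bits can force an accepting state within $2^{O(n)}$ steps. Otherwise the player choosing the second bits can avoid accepting states forever.

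The referee works in three phases. Message sets not mentioned below are singletons. To \emph{condemn} $i$ means to ignore all further events except $\fin$, and to blame $i$ alone at $\fin$.

\emph{Opening.} In the only silent move, each process $i$ sends a number $b_i\in\{1,\dots,k\}$. The initial stack symbol is replaced by a bottom marker of lower rank, which is never popped. If $b_i=i$ for some $i$, the least such $i$ is condemned. Otherwise let $j=b_1$, so that $j\ne1$ and $b_j\ne j$. Process $1$ becomes the \emph{claimant}, process $j$ the \emph{opponent}, and the machine is $T_j$.

\emph{Writing.} Each of the events $\tau_1,\dots,\tau_k$ advances the following dialogue by one message. The claimant pushes configurations cell by cell, from right to left; a left end cell closes a configuration. When the first configuration is closed, the opponent may object to it. Before each later configuration, the claimant sends the first bit of a pair $d$ and the opponent sends the second. Each cell $y$ of that configuration is proposed by the claimant, and the opponent then accepts it or objects. The control state remembers $d$ and $y$. An accepted cell is pushed, and if it holds an accepting state the opponent is condemned. If a letter occurs during this phase the claimant is condemned, and if $\fin$ occurs the claimant is blamed.

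\emph{Checking.} After an objection, the referee ignores $\tau_1,\dots,\tau_k$ and pops one cell per letter, as long as there are cells. Let $w$ be the word read before $\fin$. If the objection was to the first configuration, the referee first inspects and pops the left end cell. By comparing the popped cells with the letters, and inspecting what remains at $\fin$, it tests whether that configuration was $C_0(w)$. If the objection was to a cell $y$, it tests at $\fin$ whether $y$ is $f_d$ of the three topmost symbols. To make these visible, each stack symbol carries copies of the two beneath it. At $\fin$ the opponent is blamed if the test succeeds, and the claimant otherwise.

Suppose that, when $y$ is proposed, the stack holds at least one configuration, all of length $n+2$, topped by a proper suffix of another. The cell that $y$ replaces is then at depth $n+2$, the top having depth $1$. Its neighbours are at depths $n+1$ and $n+3$. So if $|w|=n$, the second test succeeds exactly when $y$ is the correct next cell.

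We now give a winning strategy for $P_i^{[c]}$ in the game described after Definition~\ref{def:sat}. Only $\fin$ has empty message sets, and the stack is never empty, so it suffices to avoid being blamed at $\fin$. Let $v$ be the initial value of the prophecy variable of $P_i^{[c]}$. In this game $\fin$ can occur only when exactly $v$ has been read, and only if $v\in L(P_i)$. The process opens with $b_i=b(v)$. There are four cases.
\begin{itemize}
\item If $b(v)=i$, then $v\notin L(P_i)$, so $\fin$ never occurs.
\item If the process becomes the claimant, then $b(v)=j$. It writes the true computation of $T_j$ on $v$, choosing its bits so as to force acceptance. The writing phase ends within $2^{O(|v|)}$ messages. For a large enough $c$, independent of $v$, this happens before the stuttering counter runs out, and hence before any letter or $\fin$. Either the opponent is condemned, or there is an objection and the test succeeds.
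\item If the process becomes the opponent, then $b(v)\ne j$. It chooses its bits so as to avoid acceptance of $v$, and objects to the first deviation from the true computation on $v$. It therefore never accepts a cell that holds an accepting state. If it objects, the test fails. In either case it is not blamed.
\item In the remaining case the process takes no part in the dispute and is never blamed.\qedhere
\end{itemize}
\end{proof}

\paragraph{Completeness.}
Theorem~\ref{th:exp} shows how far the relative completeness of RL survives the restriction to local assertions.

\begin{corollary}
\begin{enumerate}
\item Suppose that all the languages $L(P_i)$, except possibly one, are in $\E$. If $P_1\|\cdots\|P_k$ is safe, then $P_1^{[c]}\|\cdots\|P_k^{[c]}$ has a local proof for some $c$.
\item There are deterministic computable processes $P_1,P_2$ with a safe composition such that no processes with the same languages have a local proof.
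\end{enumerate}
\end{corollary}
\begin{proof}
(1) Let $k$ be the possible exception. Take $K_i=L(P_i)$ for $i<k$, and let $K_k$ be the complement of their intersection.

(2) By the time hierarchy theorem there is a decidable $L\notin\E$. Let both processes store the word read so far, with $\Err_1=L$ and $\Err_2=\Sigma^*\setminus L$. The only possible $K_1$ is $L$.
\end{proof}

Part (1) covers any number of processes with context-free or context-sensitive languages, and so it covers communicating recursive programs over finite data. As usual, completeness is relative to expressive assertions and to oracles for the side conditions. Here each assertion language and each oracle concerns a single process.

\section{Symmetrical Proofs without Auxiliary Variables}\label{sec:grp}

Without prophecy, a process must choose its messages before it knows the rest of the execution. We determine the effect of this on one family of systems.

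Let $G$ be a group with a finite generating set $\Sigma$ closed under inverses. The \emph{replicas} of $G$ are two processes $P_1,P_2$ with state set $G$, initial state $1$, and transitions $g\xrightarrow{a}ga$. Their error states are $\Err_1=\{1\}$ and $\Err_2=G\setminus\{1\}$. Safety expresses their agreement: whenever the first replica is at $1$, so is the second. The language $L(P_1)$ is the word problem of $G$, and $L(P_2)$ is its complement.

Recall that $G$ is \emph{virtually free} if it has a free subgroup of finite index. We use the following criterion. Suppose there is $D$ such that, in the Cayley graph, every path between two vertices passes within distance $D$ of every vertex of every geodesic between them. Then the graph is quasi-isometric to a tree~\cite[Theorem~4.6]{manning}, and hence $G$ is virtually free (see~\cite{antolin}).

\begin{theorem}[Replicated groups]\label{th:grp}
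Let $P_1,P_2$ be the replicas of a finitely generated group $G$.
\begin{enumerate}
\item $P_1\|P_2$ has a local invariant iff $G$ is finite.
\item $P_1\|P_2$ has a local proof iff $G$ is virtually free.
\item $P_1^{[c]}\|P_2^{[c]}$ has a local proof for some $c$ iff the word problem of $G$ is in $\E$.
\end{enumerate}
\end{theorem}
\begin{proof}
The only contracts are the word problem and its complement. The word problem has one residual for each element of $G$, so it is regular iff $G$ is finite; this is Anisimov's theorem~\cite{anisimov}. Thus (1) and (3) follow from Theorems~\ref{th:reg} and~\ref{th:exp}.

For (2), first let $F$ be a free subgroup of finite index, with a right transversal $T\ni1$. We recall the standard automaton for the word problem. For $t\in T$ and $a\in\Sigma$ write $ta=ut'$, with $t'\in T$ and $u$ a reduced word over a basis of $F$. Let $\ell\ge1$ bound the lengths of these words. The automaton represents $ft$, where $f\in F$, by keeping $t$ and a suffix $z$ of the reduced word of $f$ in its control. The rest of that word is on the stack, in blocks of $\ell$ letters above a bottom marker. It maintains $|z|\le2\ell$, and $|z|\ge\ell$ unless there is no block. Cancellation against $u$ is then confined to $z$, and pushing or popping one block restores the bounds. It accepts when $z=\epsilon$ and $t=1$. Example~\ref{ex:dpda} gives a local proof.

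Conversely, suppose that both replicas satisfy a referee, with sets $W_1,W_2$. We verify the criterion in three steps. Distances are taken in the Cayley graph, and $|g|$ is the distance from $g$ to $1$.

\emph{Step 1: replicas that disagree must pop.} Let $g\in W_1(q,\alpha\gamma)$ and $h\in W_2(q,\alpha\gamma')$ with $g\ne h$, and let $v$ be a word with $gv=1$. We show that
\begin{equation}\label{eq:pop}
gu\in W_1(q',\gamma)\ \text{ and }\ hu\in W_2(q',\gamma')\quad\text{for some $q'$ and some prefix $u$ of $v$.}
\end{equation}
Apply Lemma~\ref{lem:joint} repeatedly, with $\nop$ in silent modes and the next letter of $v$ in observing ones. The parts of the two stacks above $\gamma$ and $\gamma'$ remain equal. If they never become empty, we reach an observing mode with all of $v$ read. The states are then $gv=1$ and $hv\ne1$, so both admit $\fin$. This contradicts Lemma~\ref{lem:joint}, and \eqref{eq:pop} follows.

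Call a configuration $c$ \emph{good} if $W_1(c)$ and $W_2(c)$ are nonempty. For $\gamma=\gamma'=\epsilon$ the conclusion \eqref{eq:pop} is impossible. So for good $c$ both sets are the same singleton $\{\val(c)\}$. Every $g\in G$ is the value of a good configuration, obtained by applying Lemma~\ref{lem:joint} from $c_0$ along a word for $g$.

\emph{Step 2: popping happens nearby.} The \emph{type} of $(q,X\gamma)$ consists of $q$, $X$, and the set of pairs $(i,q')$ with $W_i(q',\gamma)\ne\emptyset$. There are finitely many types. If all good configurations of some type have the same value, call that value \emph{exceptional}. For each type that has good configurations with different values, fix two such configurations and call them \emph{samples}. Choose $d$ to bound $|g|$ for all exceptional $g$, and to bound the distance between $\val(q,X\gamma')$ and $\val(q',\gamma')$ for all samples $(q,X\gamma')$ and all good $(q',\gamma')$. We claim:
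\begin{quote}
$(**)$\quad If $(q,X\gamma)$ is good with value $x$ and $|x|>d$, then every path from $x$ to $1$ contains a vertex within distance $d$ of $x$ that is the value of a good configuration $(q',\gamma)$.
\end{quote}
Indeed $x$ is not exceptional, so there is a sample $(q,X\gamma')$ of the same type with a value $h\ne x$. Apply \eqref{eq:pop} with $\alpha=X$ to the label of the path. It gives $xu\in W_1(q',\gamma)$ and $hu\in W_2(q',\gamma')$. Because the types agree, both $(q',\gamma)$ and $(q',\gamma')$ are good, with values $xu$ and $hu$. The distance from $x$ to $xu$ equals the distance from $h$ to $hu$, which is at most $d$.

\emph{Step 3: paths follow geodesics.} By translation it suffices to consider a geodesic from some $g$ to $1$, a vertex $y$ on it, and a path $\pi$ from $g$ to $1$. We show that $\pi$ passes within $2d$ of $y$. This is clear if $|y|\le d$. Otherwise let $U$ be the segment of the geodesic from $g$ to $y$; all its vertices are at distance more than $d$ from $1$. Among the good configurations with value in $U$, choose $(q,X\gamma)$ with the shortest stack, and let $x$ be its value. Then no good $(q',\gamma)$ has its value in $U$.

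Apply $(**)$ to the rest of the geodesic, from $x$ to $1$. The vertex obtained is outside $U$, hence beyond $y$. So $y$ is within $d$ of $x$. Now apply $(**)$ to the path that returns from $x$ to $g$ inside $U$ and then follows $\pi$. The vertex obtained is again outside $U$, so it lies on $\pi$. It is within $d$ of $x$, and therefore within $2d$ of $y$.
\end{proof}

\begin{example}
Two counters updated in lockstep are the replicas of $\mathbb Z$. They have a local proof, but no asymmetrical one, whatever language-preserving auxiliary variables are added. Two pairs of counters are the replicas of $\mathbb Z^2$. They have no local proof, but they acquire one when prophecy and stuttering are added. The three methods of Theorem~\ref{th:grp} thus have strictly increasing strength.
\end{example}

\section{Conclusions and Future Work}\label{sec:concl}

For local safety proofs with logical variables, the symmetry of the transitivity rule changes what can be proved. With the asymmetrical rule, RL has the strength of invariants and of regular contracts. With the symmetrical rule it is equivalent to assume-guarantee reasoning with a pushdown referee. Up to private auxiliary variables, this is the strength of contracts decidable in time $2^{O(n)}$.

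Several questions remain. The proofs of Section~\ref{sec:exp} use exponentially long stuttering, and we have not determined the class of contracts obtained from prophecy alone. One could allow hypotheses that are themselves inference rules, and ask whether they correspond to higher-order stacks. On the practical side, Theorem~\ref{th:ref} suggests searching for referees where current methods search for finite automata. Finally, our results have not been mechanised; the Coq development of~\cite{RN} would be a natural starting point.

\end{document}
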